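# Matching the Best Number of Factors When the Idiosyncratic Correlation Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the common component of a large factor model can be estimated as accurately as it would be by principal components with the ex post best number of factors. As in Onatski (2015), the factors are weak and the idiosyncratic terms have unknown cross-sectional and serial correlation. We show that this is possible if and only if the limit of $n/T$ lies between $1/8$ and $8$. The threshold follows from an oracle inequality whose constant we find exactly for every aspect ratio. An explicit weighting of the principal components attains the constant, and no estimator improves on it. Over all aspect ratios, the smallest multiple of the oracle loss that can be guaranteed is two for general estimators, and three for estimators that select a number of factors.

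JEL codes: C38, C52

Key words: weak factors, number of factors, loss efficiency, oracle inequality, partial identification.

## 1 Introduction

The number of factors is often chosen only as a step towards estimating the common component of a panel. When factors are weak, the choice that serves this purpose best may be smaller than the true number. Onatski (2015) shows how to find that choice if the idiosyncratic terms are known to be uncorrelated either across units or over time. When both kinds of correlation may be present, he obtains only bounds. This paper asks whether one can achieve the loss of the best number of factors without finding that number.

We work with the model

$$X=\Lambda F'+e, \tag{1}$$

where $X$ is $n\times T$, $\Lambda$ is $n\times r$, $F$ is $T\times r$, and $n/T\to c\in(0,\infty)$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $XX'/T$, and let $u_j,v_j$ be the corresponding singular vectors of $X$. The $j$-th principal component (PC) is $\hat C_j=\sqrt{T\mu_j}\,u_jv_j'$. An estimator $\tilde C$ of $\Lambda F'$ has loss

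$$L(\tilde C)=\|\tilde C-\Lambda F'\|_F^2/(nT),$$

and $L_p=L(\hat C_1+\dots+\hat C_p)$ is the loss from using $p$ factors. Given a fixed $r_{\max}\ge\max\{r,1\}$, we consider two infeasible benchmarks,

$$L^*=\min_{0\le p\le r_{\max}}L_p\qquad\text{and}\qquad L^\circ=\min_{\eta\in\mathbb R^{r_{\max}}}L\Big(\sum\nolimits_j\eta_j\hat C_j\Big).$$

The first is the loss of the best number of factors. The second, which is no larger, is the loss of the best weights.

The answer to our question depends on the shape of the panel. An estimator satisfying $L(\tilde C)\le L^*+o_{\rm P}(1/n)$, whatever the correlation, exists if and only if $1/8\le c\le 8$. More generally, the smallest $\gamma$ for which one can guarantee

$$L(\tilde C)-L^\circ\le\gamma\,(L^*-L^\circ)+o_{\rm P}(1/n) \tag{2}$$

is

$$\gamma(c)=\max\left\{\frac{M-1}{M+1},\ \frac{\sqrt M-1}{2}\right\}^2,\qquad M=1+\max\{c,1/c\}. \tag{3}$$

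The optimal estimator weights the PCs by simple functions of the sample eigenvalues. The lower bound applies to all functions of the data.

For white noise, the loss-minimizing rank was studied by Perry (2009) and Gavish and Donoho (2014). For correlated noise with unknown covariance, the ScreeNOT rule of Donoho et al (2023) attains $L^*$, and the shrinkage estimators of Nadakuditi (2014) and Su and Wu (2022) estimate the best weights. These results assume that the singular vectors of the signal are randomly oriented, in which case the limiting spectrum determines the loss (Benaych-Georges and Nadakuditi, 2012). In the model of Onatski (2012, 2015), the loadings and factors are instead eigenvectors of the idiosyncratic covariance matrices. Section 3.3 shows that the weights designed for random orientation then fail to match $L^*$ at every $c$. Ding and Yang (2021) describe the PCs of spiked separable covariance matrices, and Zhang and Mondelli (2024) treat denoising when both covariance matrices are known.

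The difficulty of separating row from column correlation was pointed out by Efron (2009) and Hoff (2016). In a different setting, Bernstein et al (2026) show that a rotation component of the PC error cannot be estimated. Our concern is the exact cost, in terms of the loss, of not knowing the correlation.

Section 2 derives sharp bounds on the change in the loss caused by adding a factor. Section 3 turns the bounds into estimators and gives the optimal constants. Section 4 concludes. The proofs are collected in the Appendix.

## 2 Bounds on the loss

### 2.1 Weak factors asymptotics

We use the following version of the assumptions of Onatski (2015).

**A1** $F'F/T=I_r$ and $\Lambda'\Lambda={\rm diag}(\delta_{1n},\dots,\delta_{rn})$, where $\delta_{jn}\to\delta_j$ and $\delta_1>\dots>\delta_r>0$.

**A2** $e=A\varepsilon B$, where $\varepsilon$ has i.i.d. $N(0,\sigma^2)$ entries, and $A$ and $B$ are deterministic square matrices with $AA'\Lambda=\Lambda$ and $B'BF=F$.

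**A3** The empirical distributions of the eigenvalues of $AA'$ and $B'B$ converge weakly to distributions $\mathcal G_A$ and $\mathcal G_B$ with mean one. The largest eigenvalues converge to the finite upper ends $\bar x_A$ and $\bar x_B$ of the supports, and

$$\int(\bar x_A-\lambda)^{-2}{\rm d}\mathcal G_A(\lambda)=\int(\bar x_B-\lambda)^{-2}{\rm d}\mathcal G_B(\lambda)=\infty .$$

Let $\mathcal M_c$ be the class of sequences of models that satisfy A1–A3 as $n,T\to\infty$ with $n/T\to c$. A statement holds *throughout* $\mathcal M_c$ if it holds for each such sequence. The estimators that we propose are scale equivariant, so we set $\sigma^2=1$.

Onatski's assumptions A1w–A3w imply A1–A3. He normalizes the traces exactly, and requires any density of $\mathcal G_A$ or $\mathcal G_B$ to be bounded away from zero on the support. The last condition of A3, which is modeled on the thick edge condition of Donoho et al (2023), also admits discrete spectra and square root edges. Our lower bounds use this additional freedom.

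Put $\rho_{jn}=u_j'\Lambda F'v_j/\sqrt{T\mu_j}$. Since the PCs are orthogonal,

$$nL\Big(\sum_j\eta_j\hat C_j\Big)=\sum_{j\le r}\delta_{jn}+\sum_{j\le r_{\max}}\mu_j(\eta_j^2-2\eta_j\rho_{jn})=nL^\circ+\sum_{j\le r_{\max}}\mu_j(\eta_j-\rho_{jn})^2. \tag{4}$$

Thus $\rho_{jn}$ is the best weight for the $j$-th PC, and $n(L_j-L_{j-1})=\mu_j(1-2\rho_{jn})$.

To describe the limit of $\rho_{jn}$, define $a\in(0,1/\bar x_A)$ and $b\in(0,1/\bar x_B)$ as functions of a parameter $\psi>0$ by

$$\int\frac{a\lambda}{1-a\lambda}{\rm d}\mathcal G_A=\psi,\qquad\int\frac{b\lambda}{1-b\lambda}{\rm d}\mathcal G_B=c\psi, \tag{5}$$

and let

$$\alpha=\frac{{\rm d}\ln a}{{\rm d}\ln\psi},\quad\beta=\frac{{\rm d}\ln b}{{\rm d}\ln\psi},\quad D=\alpha+\beta-1,\quad x=\frac{c\psi}{ab},\quad g=x(1-a)(1-b).$$

**Lemma 1** *Suppose that A1–A3 hold.*

*(i) $D$ has a first zero $\bar\psi$. On $(0,\bar\psi)$, $D$ is positive and $x$ decreases from $\infty$ to some $\bar x>0$. As a function of $x>\bar x$, $g$ increases from some $\bar\delta$ to $\infty$. The empirical distribution of $\mu_1,\dots,\mu_n$ converges weakly in probability to a distribution $\mathcal G$ with upper end $\bar x$, and $\psi=\int\lambda/(x-\lambda)\,{\rm d}\mathcal G(\lambda)$.*

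*(ii) Let $q$ be the number of $\delta_j$ above $\bar\delta$. For each fixed $j$, $\mu_j\xrightarrow{p}x_j$ and $\rho_{jn}\xrightarrow{p}\rho_j$. If $j>q$, then $x_j=\bar x$ and $\rho_j=0$. If $j\le q$, then $g(x_j)=\delta_j$ and, at $x=x_j$,*

$$\frac{1-\rho_j}{\rho_j}=\frac1D\left(\frac{a\alpha}{1-a}+\frac{b\beta}{1-b}\right). \tag{6}$$

Under A1w–A3w, these limits are due to Onatski (2012, 2015). In his notation, $a=1/u$, $b=1/v$, $g$ is the inverse of $f$, and $\rho_j$ is the elasticity of $f$. We include a proof because A3 is weaker than his assumption.

### 2.2 Sharp bounds

Since ${\rm d}\ln x/{\rm d}\ln\psi=-D$, the spectrum of the data reveals $x_j$, $\psi$ and $D$. Hence it reveals the product $ab$ and the sum $\alpha+\beta$, whereas (6) involves the four quantities separately. Nevertheless, (6) is confined to a bounded range. For $j\le r_{\max}$, let

$$S_j=\sum_{i>r_{\max}}\left[\frac{\mu_j^2}{(\mu_j-\mu_i)^2}-1\right],\qquad\hat\rho_j^-=\frac{\min\{n,T\}}{\min\{n,T\}+S_j},\qquad\hat\rho_j^+=\frac{n+T}{n+T+S_j}. \tag{7}$$

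**Proposition 1** *Throughout $\mathcal M_c$, for every $j\le r_{\max}$,*

$$\hat\rho_j^--o_{\rm P}(1)\le\rho_{jn}\le\hat\rho_j^++o_{\rm P}(1).$$

*For $j>q$, $\hat\rho_j^+\xrightarrow{p}0$.*

The lower bound is Lemma 4 of Onatski (2015). The upper bound replaces his bound $\rho_j\le1$. Neither requires a preliminary estimate of $q$. The odds $(1-\rho)/\rho$ at the two ends of the interval differ by the factor $(n+T)/\min\{n,T\}$, which tends to $M$.

The next result shows that no use of the data can reduce this factor. By a *design* we mean a sequence of random parameters $(\Lambda,F,A,B)$, independent of $\varepsilon$, that satisfy the equalities in A1 and A2, and for which the convergences in A1 and A3 hold in probability with nonrandom limits.

A statement that holds in probability throughout $\mathcal M_c$ also holds under every design. Indeed, with probability approaching one, the random parameters lie in slowly shrinking neighborhoods of their limits. Any selection from these neighborhoods, including a nearly least favorable one, is a member of $\mathcal M_c$.

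**Proposition 2** *For any $c$, $\omega$ and $\epsilon$ in $(0,\infty)$, there are two designs with $r=q=1$ under which the laws of $X$ are mutually contiguous, and whose values of $\rho_1$ satisfy*

$$\Big|\rho_1^{(1)}-\frac1{1+M\omega}\Big|<\epsilon,\qquad\Big|\rho_1^{(2)}-\frac1{1+\omega}\Big|<\epsilon.$$

For $c\le1$, the first design has serial correlation only, and the second has both kinds of correlation.

**Corollary 1** *(i) Throughout $\mathcal M_c$,*

$$\left|\frac{n(L_j-L_{j-1})}{\mu_j}-(1-\hat\rho_j^--\hat\rho_j^+)\right|\le\frac{\sqrt M-1}{\sqrt M+1}+o_{\rm P}(1).$$

*For $j=1$, no statistic achieves a smaller constant throughout $\mathcal M_c$.*

*(ii) For no $c$ is there an estimator $\tilde p\le r_{\max}$ with $L_{\tilde p}=L^*+o_{\rm P}(1/n)$ throughout $\mathcal M_c$.*

## 3 Competing with the best number of factors

### 3.1 Weighted principal components

Selecting a number of factors amounts to rounding each $\rho_{jn}$ to zero or one. By (4), even the oracle pays at least $\mu_jd(\rho_{jn})^2$ for the rounding, where $d(\rho)=\min\{\rho,1-\rho\}$. A feasible weight can therefore compete with the oracle when the interval in Proposition 1 is short. We propose

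$$\hat C=\sum_{j\le r_{\max}}\hat\eta_j\hat C_j,\qquad\hat\eta_j=\frac{\hat\rho_j^-\,d(\hat\rho_j^+)+\hat\rho_j^+\,d(\hat\rho_j^-)}{d(\hat\rho_j^-)+d(\hat\rho_j^+)}. \tag{8}$$

This weight equalizes, at the two ends of the interval, the ratio of its own error to the rounding error. The following is our main result.

**Proposition 3** *Let $\gamma(c)$ be given by (3).*

*(i) The estimator $\hat C$ satisfies (2) with $\gamma=\gamma(c)$ throughout $\mathcal M_c$.*

*(ii) No estimator of $\Lambda F'$ satisfies (2) with $\gamma<\gamma(c)$ throughout $\mathcal M_c$, even if $r=1$ and $\sigma^2$ are known.*

Inequality (2) with $\gamma=1$ says that $L(\tilde C)\le L^*+o_{\rm P}(1/n)$, and $\gamma(c)\le1$ is equivalent to $M\le9$. Hence we have

**Corollary 2** *An estimator with $L(\tilde C)\le L^*+o_{\rm P}(1/n)$ throughout $\mathcal M_c$ exists if and only if $1/8\le c\le8$.*

| $\max\{c,1/c\}$ | 1 | 2 | 4 | 8 | 15 |
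|---|---|---|---|---|---|
| $\gamma(c)$ | 1/9 | 1/4 | 4/9 | 1 | 9/4 |

Table 1: The optimal constant in (2).

If $q\ge1$, then $n(L^*-L^\circ)$ is bounded away from zero in probability. For $1/8<c<8$, $\hat C$ is then strictly better than every choice of the number of factors. The stock return panel of Onatski (2015) has $n=284$ and twelve years of monthly data, so $c\approx2$. At this shape, $\hat C$ asymptotically secures at least three quarters of the gain that the best weights offer over the best number of factors.

### 3.2 Guarantees for all aspect ratios

For very long or very wide panels, the oracle cannot be matched, but its loss can be approximated within a constant factor. Let

$$\hat\tau=(1+n/T)\,{\rm tr}(XX')/(nT),\qquad J=\{j\le r_{\max}:S_j<n+T\}.$$

Components outside $J$ have $\hat\rho_j^+\le1/2$, so that dropping them is asymptotically at least as good as keeping them. Define

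$$\hat p=\#\{j\in J:\mu_j>4\hat\tau\},\qquad\check C=\sum_{j\in J}\Big(1-\sqrt{\hat\tau/\mu_j}\Big)_+\hat C_j. \tag{9}$$

**Proposition 4** *(i) For every $c$, throughout $\mathcal M_c$,*

$$L_{\hat p}\le3L^*+o_{\rm P}(1/n)\qquad\text{and}\qquad L(\check C)\le2L^*+o_{\rm P}(1/n).$$

*(ii) Let $R<3$. If $\max\{c,1/c\}$ is sufficiently large, no estimator $\tilde p\le r_{\max}$ satisfies $L_{\tilde p}\le RL^*+o_{\rm P}(1/n)$ throughout $\mathcal M_c$.*

*(iii) Let $R<2$. If $\max\{c,1/c\}$ is sufficiently large, no estimator $\tilde C$ satisfies $L(\tilde C)\le RL^*+o_{\rm P}(1/n)$ throughout $\mathcal M_c$.*

Onatski (2015) shows that Akaike's bias correction is invalid in large factor models. With $n+T$ parameters per factor, AIC would keep the components with $\mu_j>2\hat\tau$. Thus $\hat p$ is AIC with a doubled penalty, restricted to $J$. The same pair of constants separates proper from improper density estimation (Bousquet et al, 2019), although the arguments are unrelated.

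### 3.3 Strong factors and randomly oriented factors

Suppose that $r_{\max}$ in (7) and (8) is replaced by a preliminary estimator $\hat r\le r_{\max}$. The proof of Proposition 3 (i) is unaffected as long as $\Pr(\hat r\ge q)\to1$. Under the strong factor assumptions of Onatski (2015), with $\hat r\xrightarrow{p}r$, the first $r$ eigenvalues are of order $n$ and the others are $O_{\rm P}(1)$. For $j\le r$, this gives $S_j=O_{\rm P}(1)$ and $1-\hat\eta_j=O_{\rm P}(1/n)$. Since $L_r=O_{\rm P}(1/n)$, it follows that $L(\hat C)=L_r+O_{\rm P}(n^{-3/2})$. The weighting therefore costs nothing when factors are strong.

Next, replace the eigenvector conditions of A2 by the assumption that the normalized loadings and factors are independent uniformly distributed frames. The best weights then have odds

$$\frac1D\left(\frac\psi{1+\psi}+\frac{c\psi}{1+c\psi}\right). \tag{10}$$

This is the formula of Benaych-Georges and Nadakuditi (2012), on which Nadakuditi's (2014) estimator is based. It also follows from the proof of Lemma 1, with $1-a$ and $1-b$ replaced by $1/(1+\psi)$ and $1/(1+c\psi)$.

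These weights do not match the oracle throughout $\mathcal M_c$ for any $c$. In the second design of Proposition 2, the ratio of (10) to (6) can be made arbitrarily close to $(1+c)^2/c\ge4$. For small $\omega$, the weight given by (10) is then farther from $\rho_1$ than the weight one is.

On the other hand, one estimator can serve both models. By (11) and (13) below, (10) is at least as large as (6) and at most $(1+c)\,{\rm plim}\,S_j/n$. So if $\min\{n,T\}$ in (7) is replaced by $nT/(n+T)$, Proposition 3 (i) holds in both models with $M=(1+c)^2/c$. The modified estimator matches the oracle in both whenever $c+1/c\le7$.

## 4 Conclusion

Without knowledge of the idiosyncratic correlation, the loss-minimizing number of weak factors cannot always be found. Its loss can still be matched, by an explicit weighting of the PCs, exactly when the limiting ratio of the longer side of the panel to the shorter one is at most eight.

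Our lower bounds use strongly correlated designs with singular covariance matrices, in which the ordering of units and dates carries no information. These designs satisfy A3 but not the density condition of Onatski (2015), and the bounds need not hold for narrower classes of models. Further, the constants of Proposition 4 are optimal over all $c$ jointly. We have not determined the best multiple of $L^*$ for each fixed $c$. Finally, all our results are asymptotic, and we have not examined their accuracy in finite samples.

## 5 Appendix

We write $s_i(Z)$ for the $i$-th largest singular value of $Z$, and $\|Z\|=s_1(Z)$. We abbreviate "with probability approaching one" as w.p.a.1. For an $m\times k$ standard Gaussian matrix $G$ with $m\le k$, each of the events $s_1(G)>\sqrt k+\sqrt m+t$ and $s_m(G)<\sqrt k-\sqrt m-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). We call these the *extreme value bounds*.

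Transposition maps $\mathcal M_c$ onto $\mathcal M_{1/c}$ and preserves the losses and the $\rho_{jn}$. In the proofs of the lower bounds we therefore assume that $c\le1$.

### 5.1 Proof of Lemma 1

Let $I_k=\int\lambda(1-a\lambda)^{-k}{\rm d}\mathcal G_A$. Then $\psi=aI_1$ and $\alpha=I_1/I_2$. Since $\mathcal G_A$ has mean one, the Cauchy–Schwarz inequality gives $I_1^2\le I_2$, and Jensen's inequality gives $\psi\ge a/(1-a)$. Treating $b$ in the same way, we obtain

$$0<\alpha\le\frac a\psi=\frac c{xb}\le1-a,\qquad0<\beta\le\frac b{c\psi}=\frac1{xa}\le1-b. \tag{11}$$

Also $\alpha\le I_2^{-1/2}$, which tends to zero as $a\uparrow1/\bar x_A$ by A3. Similarly, $\beta\to0$ as $b\uparrow1/\bar x_B$. In view of (11), $D$ becomes negative before (5) ceases to be solvable. As $D\to1$ when $\psi\downarrow0$, a first zero $\bar\psi$ exists. On $(0,\bar\psi)$,

$$\frac{{\rm d}\ln x}{{\rm d}\ln\psi}=-D,\qquad\frac{{\rm d}\ln g}{{\rm d}\ln x}=1+\frac1D\left(\frac{a\alpha}{1-a}+\frac{b\beta}{1-b}\right). \tag{12}$$

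This proves the monotonicity claims. It also shows that $\psi$, $a$ and $b$ are analytic in $x>\bar x$, and that $-\psi'(x)$ and $g'(x)$ diverge as $x\downarrow\bar x$.

*The noise.* After rotations, we may assume that $A$ and $B$ are nonnegative and diagonal, and that $l_j=\Lambda_{\cdot j}/\sqrt{\delta_{jn}}$ and $f_j=F_{\cdot j}/\sqrt T$ are coordinate vectors. The first $r$ diagonal entries of $A$ and $B$ then equal one. Let $W=e/\sqrt T$. The Slepian–Gordon comparison (Gordon, 1985) gives

$$E\|W\|\le T^{-1/2}E\max_{\|u\|=\|v\|=1}\big(\|Bv\|\,\xi'Au+\|Au\|\,\zeta'Bv\big),$$

where $\xi$ and $\zeta$ are independent standard Gaussian vectors. Evaluate $a$ and $b$ at $\bar\psi$. We have

$$\xi'Au\le\|(I-aA^2)^{-1/2}A\xi\|\,(1-a\|Au\|^2)^{1/2},$$

and $T^{-1}\|(I-aA^2)^{-1/2}A\xi\|^2\to cI_1=\bar xb$ in mean. The analogous limit for $\zeta$ is $\bar xa$. Since $\sqrt{s(1-t)}+\sqrt{t(1-s)}\le1$ on $[0,1]^2$, we get $E\|W\|\le\sqrt{\bar x}+o(1)$. By Gaussian concentration, $\|W\|^2\le\bar x+o_{\rm P}(1)$.

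We use the following result of Hachem et al (2013, Theorem 1.1 and equations (1.3)–(1.4)). For $z<0$, each fixed entry and the normalized trace of $(z-WW')^{-1}-z^{-1}(I-a_nA^2)^{-1}$ tend to zero in probability. Here $a_n$ and $b_n$ are $O(1/|z|)$ and solve

$$zb_n=T^{-1}{\rm tr}\,A^2(I-a_nA^2)^{-1},\qquad za_n=T^{-1}{\rm tr}\,B^2(I-b_nB^2)^{-1}.$$

The same holds for $W'W$, with $b_n$ and $B$ in place of $a_n$ and $A$.

For large $|z|$, this system is a contraction. Its solution converges to the power series in $1/z$ that represent $a(z)$ and $b(z)$. Hence the corresponding spectral measures converge weakly in probability. By the bound on $\|W\|$ and analyticity, the resolvent limits hold also for real $z>\bar x$. In particular, the spectral distribution of $WW'$, and so that of $XX'/T$, converges to a distribution $\mathcal G$ on $[0,\bar x]$ with $\int x/(x-\lambda)\,{\rm d}\mathcal G=1+\psi$. Its upper end is $\bar x$ because $\psi'$ diverges there.

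*The factors.* We follow the approach of Benaych-Georges and Nadakuditi (2012). Let $\mathcal H_0=\left(\begin{smallmatrix}0&W\\W'&0\end{smallmatrix}\right)$, and define $\mathcal H$ in the same way from $X/\sqrt T$. Then $\mathcal H=\mathcal H_0+P\Theta P'$. Here $P$ has the $2r$ columns $(l_j',0)'$ and $(0,f_j')'$, and $\Theta$ is the direct sum of the blocks $\sqrt{\delta_{jn}}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Put $R_0(w)=P'(w-\mathcal H_0)^{-1}P$. For imaginary $w$, the off-diagonal entries of $R_0$ have mean zero, as is seen by changing the sign of a row or a column of $\varepsilon$. Their variances are $O(1/T)$ by the Gaussian Poincaré inequality. The limits of the diagonal entries were found above. Therefore, for $w>\sqrt{\bar x}$,

$$R_0(w)^{-1}-\Theta\xrightarrow{p}\bigoplus_{j\le r}\begin{pmatrix}w(1-a)&-\sqrt{\delta_j}\\-\sqrt{\delta_j}&w(1-b)\end{pmatrix},$$

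with $a$ and $b$ evaluated at $x=w^2$. The $j$-th block has determinant $g(w^2)-\delta_j$.

For $w>\|W\|$, the number of eigenvalues of $\mathcal H$ above $w$ equals the number of negative eigenvalues of $R_0(w)^{-1}-\Theta$. Together with the fact that $\bar x$ is the upper end of $\mathcal G$, this gives the limits of the $\mu_j$.

The matrix $(R_0^{-1}-\Theta)^{-1}=P'(w-\mathcal H)^{-1}P$ is the Stieltjes transform of the spectral measure of $\mathcal H$ compressed by $P$. That measure therefore converges weakly in probability. The eigenvector of $\mathcal H$ at $\sqrt{\mu_j}$ is $(u_j',v_j')'/\sqrt2$. For $j\le q$, taking residues at $w=\sqrt{x_j}$ yields

$$(u_j'l_i)(v_j'f_i)\xrightarrow{p}\mathbf 1[i=j]\,\frac{\sqrt{\delta_j}}{\sqrt{x_j}\,g'(x_j)}.$$

Thus $\rho_j=g(x_j)/(x_jg'(x_j))$, and (6) follows from (12).

Finally, $(x-\bar x)/(g(x)-\delta_i)\to0$ as $x\downarrow\bar x$ for every $i$, including the case $\delta_i=\bar\delta$. So the limiting measure has no atom at $\sqrt{\bar x}$. It follows that $u_j'l_i\xrightarrow{p}0$, and hence $\rho_j=0$, for $j>q$. □

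### 5.2 Proof of Proposition 1

By Lemma 1 (i) and (12), for $x>\bar x$,

$$h(x):=\int\left[\frac{x^2}{(x-\lambda)^2}-1\right]{\rm d}\mathcal G=\psi-x\psi'(x)=\frac{\psi(\alpha+\beta)}D. \tag{13}$$

For $j\le q$, $S_j/n\xrightarrow{p}h(x_j)$. By (11),

$$\frac{a\alpha}{1-a}+\frac{b\beta}{1-b}\le\psi\alpha+c\psi\beta\le\max\{1,c\}\,\psi(\alpha+\beta).$$

By (11), the Cauchy–Schwarz inequality, and $\alpha+\beta>1$,

$$\frac{a\alpha}{1-a}+\frac{b\beta}{1-b}\ge\psi(\alpha^2+c\beta^2)\ge\frac{c\psi}{1+c}(\alpha+\beta)^2\ge\frac c{1+c}\,\psi(\alpha+\beta).$$

So the odds (6) lie between $ch(x_j)/(1+c)$ and $\max\{1,c\}h(x_j)$. These are the limits of $S_j/(n+T)$ and $S_j/\min\{n,T\}$.

For $j>q$ and any $x>\bar x$, we have $\mu_j<x$ w.p.a.1, so that $S_j/n\ge h(x)+o_{\rm P}(1)$. Since $h(x)\to\infty$ as $x\downarrow\bar x$, both bounds tend to $0=\rho_j$. □

### 5.3 Two auxiliary lemmas

The first lemma bounds the spacings of Gaussian singular values without a logarithmic loss. Its proof integrates the change of variables that underlies the loop equations of random matrix theory (see Johansson, 1998).

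**Lemma 2** *Let $G$ be an $m\times k$ standard Gaussian matrix with $m<k$. Put $s_i=s_i(G)$ for $1\le i\le m$, $s_0=\sqrt{k-1}+\sqrt m$, and $s_{m+1}=\sqrt{k-1}-\sqrt m$. Then $E\sum_{i=0}^m(s_i-s_{i+1})^2$ is bounded by an absolute constant.*

Proof: The unordered eigenvalues of $GG'$ have density

$$p\propto\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(k-m-1)/2}e^{-\lambda_i/2}.$$

Fix $w\in(s_{m+1},s_0)$, and put $z=w^2$ and $V(\lambda)=\lambda-z-z\ln(\lambda/z)$. Move each $\lambda_i$ along the flow $\dot\lambda=\lambda/(\lambda-z)$. Since $\dot V=1$, at time $t$ the flow maps $\{V>0\}$ bijectively onto $\{V>t\}$.

Let $y_i=z/(\lambda_i-z)$ and $Y=\sum y_i$. Along the flow, the logarithm of $p$ times the Jacobian has derivative

$$-\frac1z\sum_iy_i^2-\frac1z\sum_{i<j}y_iy_j+\frac{k-m-1}{2z}Y-\frac{m+Y}2=-\frac{\sum y_i^2+Y^2-(k-1-m-z)Y+mz}{2z}.$$

Dropping $\sum y_i^2$ and maximizing over $Y$, we bound this by

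$$-\frac{(s_0^2-z)(z-s_{m+1}^2)}{8z}\le-\frac{(s_0-w)(w-s_{m+1})}4=:-Q(w).$$

The change of variables formula now gives $\Pr(\min_iV(\lambda_i)>t)\le e^{-tQ(w)}$.

Let ${\rm dist}(w)=\min_{1\le i\le m}|s_i-w|$. As $V(\lambda)\ge(\sqrt\lambda-w)^2$, we have $\Pr({\rm dist}(w)>t)\le e^{-t^2Q(w)}$. Therefore

$$E\int_{s_{m+1}}^{s_0}{\rm dist}(w)\,{\rm d}w\le\int_{s_{m+1}}^{s_0}\frac{\sqrt\pi\,{\rm d}w}{\sqrt{(s_0-w)(w-s_{m+1})}}=\pi^{3/2}.$$

Let $\tilde s_i$ be the projection of $s_i$ onto $[s_{m+1},s_0]$. Then $\sum(\tilde s_i-\tilde s_{i+1})^2\le4\int{\rm dist}(w)\,{\rm d}w$. The sequence $s_i-\tilde s_i$ has total variation at most $2(s_1-s_0)_++2(s_{m+1}-s_m)_+$. By the extreme value bounds, this quantity has a bounded second moment. □

The second lemma uses the classical factorization of a Wishart matrix into independent Wishart and beta matrices (Muirhead, 1982, Section 3.3).

**Lemma 3** *Let $N$ be $n$ or $T$. Let $m\le\min\{k,n,T\}$, and suppose that $m/N$ and $k/N$ have positive limits whose sum is less than one. Let $Z$ be an $m\times(k+1)$ matrix with i.i.d. $N(0,\Omega)$ rows, where $\Omega={\rm diag}(K_{0n},KI_k)$, $K_{0n}$ is bounded, and $Kmk/(nT)\to1$. Then, along a subsequence, there is a design with $r=1$ such that the law of the nonzero singular values of $X$ is within total variation $o(1)$ of that for $Z$. It has $A=I_n$ if $N=n$, and $B=I_T$ if $N=T$.*

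Proof: Let $H$ be the upper left $m\times(k+1)$ block of a Haar distributed $N\times N$ orthogonal matrix. Let $\Xi$ be an independent $N\times m$ standard Gaussian matrix. The polar decomposition of an $m\times N$ Gaussian matrix shows that $(\Xi'\Xi)^{1/2}H$ is standard Gaussian. Hence the nonzero singular values of $Z$ have the law of those of $\Xi H\Omega^{1/2}$, which are those of $\Xi(H\Omega H')^{1/2}$.

Let $N'$ be the other one of $n$ and $T$, and let $\Sigma=H\Omega H'\oplus0_{N'-m}$. It suffices to represent as a design an $N\times N'$ matrix whose rows, given $H$, are i.i.d. $N(0,\Sigma)$.

The matrix $HH'$ is a matrix beta variable. Under our conditions, its spectral distribution converges to a law with a square root upper edge (Wachter, 1980). Its largest eigenvalue converges to that edge (Bai and Silverstein, 1998, applied to the associated $F$ matrix). Since $H\Omega H'-KHH'$ has rank at most one, the spectral distribution of $\Sigma$ also converges to a law with a square root upper edge, and the second eigenvalue of $\Sigma$ converges to this edge. The limit law has mean $\lim Kmk/(NN')=1$, so the edge exceeds one.

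Let $\lambda_1$ be the largest eigenvalue of $\Sigma$, with unit eigenvector $\phi$. The norm $\sqrt{\lambda_1}=\|H\Omega^{1/2}\|$ is a bounded Lipschitz function of the Haar matrix. By concentration of measure, $\lambda_1$ converges in probability along a subsequence. The limit exceeds one. On the event $\lambda_1>1$, put $\Sigma_0=\Sigma-(\lambda_1-1)\phi\phi'$ and consider

$$\sqrt{\lambda_1-1}\,\zeta\phi'+\varepsilon\Sigma_0^{1/2},\qquad\zeta\sim N(0,I_N).$$

Its rows are i.i.d. $N(0,\Sigma)$ given $H$, and $\Sigma_0\phi=\phi$. Take $X$ to be this matrix if $N=n$, and its transpose if $N=T$. On the vanishing event $\lambda_1\le1$, use any fixed admissible parameter value. □

From now on, every design is *rotated*: $X$ and $\Lambda F'$ are multiplied on the left and on the right by the same pair of independent Haar matrices. This preserves A1–A3. The law of $X$ is then determined by the law of its singular values.

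### 5.4 Proof of Proposition 2

Here $M=(1+c)/c$. We fix a small $\psi>0$, and build the second design first.

*Design 2.* Put

$$D=\frac\psi{M\omega},\qquad\alpha=\frac c{1+c},\qquad\beta=\frac1{1+c}+D,\qquad\pi_A=c\psi,\qquad\pi_B=\frac{c\psi\beta}{1-\beta}.$$

Choose integers with $m/n\to\pi_A$ and $k/T\to\pi_B$. Note that $\psi<\pi_B=O(\psi)$. Hence $\lim m/k<1$, and $\lim(m+k)/n<1$ for small $\psi$. Let

$$A^2={\rm diag}(1,\pi_A^{-1}I_{m-1},0),\qquad B^2={\rm diag}(1,\pi_B^{-1}I_k,0).$$

For these two-point spectra, the logarithmic derivatives of the solutions of (5) are $\pi_A/(\pi_A+\psi)$ and $\pi_B/(\pi_B+c\psi)$. They are decreasing functions of the parameter in (5), and at our $\psi$ they equal the chosen $\alpha$ and $\beta$. So $\psi<\bar\psi$. Moreover, $a=\psi\alpha$, $b=c\psi\beta$ and $x=1/(\psi\alpha\beta)$.

Let $\Lambda$ and $F$ be proportional to the first coordinate vectors, with $\delta_1=g(x)$. By (6),

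$$\frac{1-\rho_1^{(2)}}{\rho_1^{(2)}}=M\omega\left(\frac{\alpha^2}{1-a}+\frac{c\beta^2}{1-b}\right)\to\omega\qquad\text{as }\psi\to0. \tag{14}$$

*A comparison matrix.* Before rotation, $X$ vanishes outside an $m\times(k+1)$ block $Z_2$ with independent Gaussian entries. Their variances are $1$ in the corner, $1/\pi_B$ in the rest of the first row, $1/\pi_A$ in the rest of the first column, and $K=1/(\pi_A\pi_B)$ elsewhere.

Let $G$, $\xi$ and $\Gamma$ be independent standard Gaussian arrays of sizes $m\times k$, $m\times1$ and $m\times(k+1)$. Splitting off noise of unit variance, we can write $Z_2=\sqrt{K-1}\,Y_2+\Gamma$, where

$$Y_2=\big[\,\theta l+\sqrt{\nu_2}\,(\xi-\xi_1l),\ \ \Delta G\,\big],\qquad\Delta={\rm diag}(\sqrt{\nu_1},1,\dots,1).$$

Here $l$ is the first coordinate vector, and

$$\theta^2=\frac{\delta_1T}{K-1},\qquad\nu_1=\frac{1/\pi_B-1}{K-1}<1,\qquad\nu_2=\frac{1/\pi_A-1}{K-1}\le\pi_B.$$

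We have $\lim\theta^2/k\ge\delta_1\pi_A=c(1-a)(1-b)/(\alpha\beta)$, which tends to $(1+c)^2$ as $\psi\to0$. So for small $\psi$,

$$\lim\theta^2/k>1+2\nu_2. \tag{15}$$

Define $Y_1=[\sqrt{\nu_0}\,\xi,\ G]$ and $Z_1=\sqrt{K-1}\,Y_1+\Gamma$. Choose $\nu_0\ge0$, depending on $n$, so that $E\|Y_1\|=\max\{E\|Y_2\|,E\|G\|\}$. This is possible by continuity, and $\nu_0$ is bounded because $\sqrt{\nu_0}\,E\|\xi\|\le E\|Y_1\|=O(\sqrt n)$. We claim that

$$\sum_{i=1}^m\big(s_i(Y_1)-s_i(Y_2)\big)^2=O_{\rm P}(1). \tag{16}$$

For $2\le i\le m-1$, interlacing places both $s_i(Y_1)$ and $s_i(Y_2)$ in $[s_{i+1}(G),s_{i-1}(G)]$. The sum of these terms is $O_{\rm P}(1)$ by Lemma 2.

For $i=1$, we have $\|Y_2\|\ge s_2(G)$, so $E\|Y_1\|-E\|Y_2\|=O(1)$ by Lemma 2. Both norms are Lipschitz functions of $(\xi,G)$ with bounded constants, and so have bounded variances.

For $i=m$, both singular values are at most $s_{m-1}(G)$, which is $\sqrt k-\sqrt m+O_{\rm P}(1)$ by Lemma 2. Also $s_m(Y_1)\ge s_m(G)$. It remains to bound $s_m(Y_2)$ from below.

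Fix $R>0$ and let $z=(\sqrt k-\sqrt{m+1}-R)^2$. Append to $G$ an independent standard Gaussian row $\zeta'$. With probability at least $1-e^{-R^2/2}$, all squared singular values of the enlarged matrix exceed $z$. In that case $GG'\succ zI$, and positivity of the Schur complement gives $\zeta'G'(GG'-z)^{-1}G\zeta<\|\zeta\|^2$. Given $G$, the vector $G\zeta$ is distributed as $(GG')^{1/2}\xi$. So with probability at least $1-e^{-R^2/2}-o(1)$, we have $GG'\succ zI$ and $z\,\xi'(GG'-z)^{-1}\xi\le2k$. These imply

$$GG'\succeq zI+\frac z{2k}\,\xi\xi'.$$

The first column of $Y_2$ equals $\tilde\theta l+\sqrt{\nu_2}\,\Delta\xi$, where $\tilde\theta=\theta+O_{\rm P}(1)$. On the above event, for every unit vector $y$, writing $t=\xi'\Delta y$ and then minimizing over $t$,

$$\|Y_2'y\|^2\ge(\tilde\theta y_1+\sqrt{\nu_2}\,t)^2+\frac z{2k}t^2+z(1-y_1^2)\ge\frac{z\tilde\theta^2}{z+2k\nu_2}\,y_1^2+z(1-y_1^2).$$

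Since $z\le k$, (15) shows that the right hand side is at least $z$ for all $y$, w.p.a.1. Thus $s_m(Y_2)\ge\sqrt k-\sqrt m-O_{\rm P}(1)$, and (16) holds.

*Contiguity.* Because $\Gamma$ is rotation invariant, the law of the singular values of $Z_i$ does not change if $Y_i$ is replaced by the rectangular diagonal matrix of its singular values. After this replacement, and given $(\xi,G)$, the matrices $Z_1$ and $Z_2$ are Gaussian with identity covariance. By (16), their means are at a distance $\varrho=O_{\rm P}(1)$. By the Cauchy–Schwarz inequality, for any event $\mathcal A$ determined by the singular values and any $R$,

$$\Pr\nolimits_2(\mathcal A)\le\Pr(\varrho>R)+e^{R^2/2}\Pr\nolimits_1(\mathcal A)^{1/2}.$$

The same holds with the indices exchanged. The two laws of the singular values are therefore mutually contiguous.

*Design 1.* Apply Lemma 3 to $Z_1$ with $N=n$. This gives a design with $A=I_n$ whose law of $X$ is mutually contiguous with that of Design 2. The two designs then share $\mathcal G$ and $x_1$, and hence $q=1$, $\psi$ and $D$.

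In Design 1, (5) gives $a=\psi/(1+\psi)$ and $\alpha=1-a$, so that $\beta=D+a$. Also $b/(1-b)\le c\psi$ by (11). By (6),

$$\frac{1-\rho_1^{(1)}}{\rho_1^{(1)}}=\frac aD+\frac b{1-b}\Big(1+\frac aD\Big)\to M\omega\qquad\text{as }\psi\to0.$$

Together with (14), this proves the proposition. □

### 5.5 Proof of Corollary 1

The function $1/(1+\omega)-1/(1+M\omega)$ attains its maximum $(\sqrt M-1)/(\sqrt M+1)$ at $\omega=M^{-1/2}$. The inequality in (i) follows from this and Proposition 1.

Now apply Proposition 2 with $\omega=M^{-1/2}$. The two values of $1-2\rho_1$ are arbitrarily close to $\pm(\sqrt M-1)/(\sqrt M+1)$. By contiguity, a statistic that is within a given distance of each value w.p.a.1 under the respective design is within that distance of both. This completes (i).

For (ii), $\tilde p$ would have to equal zero w.p.a.1 under Design 1, and one w.p.a.1 under Design 2. This contradicts contiguity. □

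### 5.6 Proof of Proposition 3

For $\omega>0$, let $\rho^-=1/(1+M\omega)$, $\rho^+=1/(1+\omega)$, and

$$\kappa(\omega)=\frac{\rho^+-\rho^-}{d(\rho^-)+d(\rho^+)}.$$

Both $\rho^+/\rho^-$ and $(1-\rho^-)/(1-\rho^+)$ are at most $M$. So if $\rho^-$ and $\rho^+$ lie on the same side of $1/2$, then $\kappa\le(M-1)/(M+1)$. This value is approached as $\omega\to\infty$. Otherwise $\kappa=w/(1-w)$ with $w=\rho^+-\rho^-$. This is at most $(\sqrt M-1)/2$, with equality at $\omega=M^{-1/2}$. Hence

$$\sup_{\omega>0}\kappa(\omega)^2=\gamma(c). \tag{17}$$

First, we prove (i). Let $\hat\kappa_j$ be defined as $\kappa$, with $\hat\rho_j^\pm$ in place of $\rho^\pm$. By (17), $\hat\kappa_j^2\le\gamma(n/T)$. The convex function $\rho\mapsto|\hat\eta_j-\rho|-\hat\kappa_jd(\rho)$ vanishes at $\hat\rho_j^-$ and $\hat\rho_j^+$, so it is nonpositive between them. Proposition 1 then gives

$$(\hat\eta_j-\rho_{jn})^2\le\gamma(c)\,d(\rho_j)^2+o_{\rm P}(1).$$

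By (4), $n(L^*-L^\circ)\ge\sum_jx_jd(\rho_j)^2+o_{\rm P}(1)$. A second application of (4) proves (i).

For (ii), we must show that an estimator cannot gain from directions other than the first PC.

**Lemma 4** *Under either design of Section 5.4, suppose that $nL(\tilde C)\le\bar L+o_{\rm P}(1)$ for a constant $\bar L$. Then the statistic $\tilde\eta=u_1'\tilde Cv_1/\sqrt{T\mu_1}$ satisfies*

$$\delta_1-x_1\rho_1^2+x_1(\tilde\eta-\rho_1)^2\le\bar L+o_{\rm P}(1). \tag{18}$$

Proof: Let $f=F/\sqrt T$. We first show that

$$\max\{(v_i'f)^2:i\ge2,\ \mu_i>0\}\xrightarrow{p}0. \tag{19}$$

Apart from its atom at zero, $\mathcal G$ is a multiple of a rescaled Marchenko–Pastur law. That law is supported on an interval $\mathcal I\subset(0,\infty)$, because $\lim m/k<1$. All nonzero $\mu_i$ with $i\ge2$ lie within $o_{\rm P}(1)$ of $\mathcal I$. For $Z_1$, and so for Design 1, this follows from interlacing and the extreme value bounds. For Design 2 it follows by contiguity.

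Put $z=Xf/\sqrt T$ and $X_\perp=X(I-ff')/\sqrt T$. Let $\tilde\mu_j$ be the nonzero eigenvalues of $X_\perp X_\perp'$, with eigenvectors $\tilde u_j$. Since $XX'/T=zz'+X_\perp X_\perp'$,

$$(\mu_i-\tilde\mu_j)\,\tilde u_j'u_i=\sqrt{\mu_i}\,(v_i'f)(\tilde u_j'z).$$

Divide $\mathcal I$ into intervals of a small length $\epsilon$. If $\mu_i$ is within $\epsilon$ of such an interval $\mathcal J$, squaring and summing gives

$$\mu_i(v_i'f)^2\sum_{\tilde\mu_j\in\mathcal J}(\tilde u_j'z)^2\le4\epsilon^2.$$

Given the parameters, $z$ is Gaussian with covariance $AA'/T$, and it is independent of $X_\perp$ because $B'Bf=f$. The $\tilde u_j$ lie in the range of $A$, on which $AA'\succeq I$ in both designs. By Anderson's inequality, the last sum stochastically dominates $\chi^2_{N_{\mathcal J}}/T$, where $N_{\mathcal J}$ is its number of terms. Moreover, $N_{\mathcal J}/n\xrightarrow{p}\mathcal G(\mathcal J)$, which is at least a constant times $\epsilon^{3/2}$. The maximum in (19) is therefore $O(\epsilon^{1/2})$ w.p.a.1, which proves (19).

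Let $Q=\Lambda F'-\rho_{1n}\hat C_1$. Since the design is rotated, $E(Q|X)$ has an equivariant version. This version is unchanged when the signs of a pair $(u_i,v_i)$ are reversed, or when either null space of $X$ is reflected. It is therefore a linear combination of the $u_iv_i'$ with $\mu_i>0$. As $u_1'Qv_1=0$,

$$E\|E(Q|X)\|_F^2\le T\,E\sum_{i\ge2,\ \mu_i>0}(u_i'\Lambda)^2(v_i'f)^2=o(T). \tag{20}$$

Here we used (19) and the fact that $\delta_{1n}$ has a bounded second moment.

By the hypothesis, $\|\tilde C\|_F^2/T$ is below some constant w.p.a.1. We may set $\tilde C=0$ when it is not. Expanding the loss, we get

$$nL(\tilde C)\ge\mu_1(\tilde\eta-\rho_{1n})^2+\delta_{1n}-\mu_1\rho_{1n}^2-2\,{\rm tr}(\tilde C'Q)/T.$$

Let $\mathcal A$ be the event that the left hand side of (18) exceeds $\bar L+\epsilon$. It depends only on $X$. On $\mathcal A$, we have $2\,{\rm tr}(\tilde C'Q)/T\ge\epsilon-o_{\rm P}(1)$. The variables ${\rm tr}(\tilde C'Q)/T$ are uniformly integrable, so

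$$\epsilon\Pr(\mathcal A)\le\frac2T\,E\big[\mathbf 1_{\mathcal A}\,{\rm tr}\big(\tilde C'E(Q|X)\big)\big]+o(1).$$

By (20), the right hand side tends to zero. □

Now suppose that $\tilde C$ satisfies (2) throughout $\mathcal M_c$. We may assume that $\gamma\ge0$. Under each design, Lemma 1 and (4) give

$$nL^\circ\xrightarrow{p}\delta_1-x_1\rho_1^2,\qquad n(L^*-L^\circ)\xrightarrow{p}x_1d(\rho_1)^2.$$

By Lemma 4, $|\tilde\eta-\rho_1^{(i)}|\le\sqrt\gamma\,d(\rho_1^{(i)})+o_{\rm P}(1)$ under Design $i$. By contiguity, both inequalities hold under Design 1. Therefore

$$\rho_1^{(2)}-\rho_1^{(1)}\le\sqrt\gamma\,\big(d(\rho_1^{(1)})+d(\rho_1^{(2)})\big).$$

Letting $\epsilon\to0$ in Proposition 2, we find that $\gamma\ge\kappa(\omega)^2$ for every $\omega$. By (17), $\gamma\ge\gamma(c)$. □

### 5.7 Proof of Proposition 4

We begin with (i). We have $\hat\tau\xrightarrow{p}\tau=1+c$. Since $S_j$ increases in $j$, the indices counted by $\hat p$ are $1,\dots,\hat p$. By Proposition 1, $J\subset\{1,\dots,q\}$ w.p.a.1.

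For $j\le q$, let $\ell(\eta)=\delta+x(\eta^2-2\eta\rho)$, where we drop the index $j$. By (4), it is enough to compare, for each $j\le q$, the value of $\ell$ at the chosen weight with $\min\{\ell(0),\ell(1)\}$. We claim that

$$\tfrac34x-\tau\le\delta\le x-\tau,\qquad\delta\ge(\sqrt x-\sqrt\tau)^2,\qquad\ell(1)\ge\tau. \tag{21}$$

By (11), $x-\delta\ge xa(1-b)+xb(1-a)\ge\tau$. By (11) and $\alpha+\beta>1$,

$$x-\delta=xa\beta+xb\alpha+x(1-\alpha)(1-\beta)-x(1-\alpha-a)(1-\beta-b)\le\tau+x/4.$$

This proves the first part of (21). Next, $a\le1-\alpha<\beta\le1/(xa)$ and $b\le1-\beta<\alpha\le c/(xb)$. So $a,b\le\sqrt{\tau/x}$, which gives the second part.

For the third part, put $\alpha'=\alpha/(1-a)\le1$ and $\beta'=\beta/(1-b)\le1$. By (6),

$$1-\rho=\frac{a\alpha'+b\beta'}{\alpha'+\beta'-1}\ge a+b\ge\frac{x-\delta}x.$$

Hence $\ell(1)=2x(1-\rho)-(x-\delta)\ge x-\delta\ge\tau$, and (21) is proved.

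Outside events of vanishing probability, only three cases arise.

- If $j\notin J$, then $\rho\le1/2$ by Proposition 1. Both estimators use the weight zero, and $\ell(0)\le\ell(1)$.
- If $j\in J$ and $j\le\hat p$, then $x\ge4\tau$. So $\delta\ge x/2$, and $\ell(1)\le\delta+x\le3\ell(0)$.
- If $j\in J$ and $j>\hat p$, then $x\le4\tau$. So $\ell(0)=\delta\le3\tau\le3\ell(1)$.

This proves the bound for $\hat p$. For $j\in J$, the weight in $\check C$ tends to $\eta=1-\sqrt{\tau/x}$. By (21), $\ell(\eta)\le\delta+x\eta^2\le2\ell(0)$, and

$$\ell(\eta)=\eta\ell(1)+(1-\eta)(\delta-\eta x)\le\eta\ell(1)+(1-\eta)^2x-(1-\eta)\tau=\eta(\ell(1)+\tau)\le2\ell(1).$$

This completes (i).

Turning to (ii), fix $\psi\in(0,1)$ and $c<1/2$. Consider the design with

$$A=I_n,\qquad B^2={\rm diag}(1,c^{-1}I_n,0),\qquad\Lambda\sim N(0,\delta_1I_n/n),$$

and with $F$ proportional to the first coordinate vector. Here

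$$a=\frac\psi{1+\psi},\quad b=ca,\quad\alpha=\beta=\frac1{1+\psi},\quad D=\frac{1-\psi}{1+\psi},\quad x=\frac{(1+\psi)^2}\psi>4,$$

and we take $\delta_1=g(x)$. As $c\to0$, $\delta_1\to(1+\psi)/\psi$, and $\rho_1\to1-\psi$ by (6). So

$${\rm plim}\,L_1/L_0\to1+(1+\psi)(2\psi-1),$$

which exceeds $R$ when $\psi$ is close to one.

The nonzero columns of $X$ form a matrix to which Lemma 3 applies, with $m=k=n$, $K=1/c$ and $N=T$. We obtain a second design with $B=I_T$ and asymptotically the same law of $X$. It has the same $x$, $\psi$ and $D$. In this design,

$$b=\frac{c\psi}{1+c\psi},\qquad\beta=1-b,\qquad\alpha=D+b,\qquad a=\frac{1+c\psi}x.$$

As $c\to0$, $\delta_1\to x-1$ and $\rho_1\to1-1/x$. So ${\rm plim}\,L_0/L_1\to x-1>3$.

Under both designs, $L_p\ge L_1$ for $2\le p\le r_{\max}$ w.p.a.1. For small $c$, a rule with ratio $R$ must therefore choose $\tilde p=0$ w.p.a.1 under the first design, and $\tilde p\ge1$ w.p.a.1 under the second. This is impossible.

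Finally, we prove (iii). We may assume that $R\ge1$. Use the designs of Proposition 2 with $\omega=M^{-1/2}$, and put $t=1/(1+\sqrt M)$. Then $\rho_1^{(1)}$ and $1-\rho_1^{(2)}$ are within $\epsilon$ of $t$. Note that $x_1\rho_1^2\le\delta_1\le x_1$.

Apply Lemma 4 with $\bar L=R\ell(0)$ under Design 1, and with $\bar L=R\ell(1)$ under Design 2. This gives, respectively,

$$(\tilde\eta-\rho_1^{(1)})^2\le R-1+(\rho_1^{(1)})^2+o_{\rm P}(1),\qquad(\tilde\eta-\rho_1^{(2)})^2\le2R(1-\rho_1^{(2)})+o_{\rm P}(1).$$

Using contiguity and letting $\epsilon\to0$, we obtain

$$1-2t\le\sqrt{R-1+t^2}+\sqrt{2Rt}.$$

As $c\to0$, $t\to0$, and the inequality fails for any fixed $R<2$. □
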